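# A Spectral Generalization Gap Bound for iGraphMix at Any Depth, with Matching Two-Layer Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

iGraphMix (Jeong et al., 2024) trains graph neural networks on virtual nodes that mix two labeled nodes and inherit a random subset of their neighbors. Its generalization theorem covers two-layer graph convolutional networks (GCNs) and contains an unspecified factor. This paper replaces that theorem with an explicit bound for every graph, every depth, and weights of any size. The bound is a spectral sum scaled by the variance that neighbor sampling creates. For two layers, we prove lower bounds that match it on broad classes of graphs, up to logarithms and the usual sampling error. They also show that the original theorem omits a necessary term. On near-Ramanujan graphs, a GCN of fixed depth with $P$ weights and $m$ labeled nodes has test loss at most its rescaled iGraphMix loss plus $\tilde O(P/m+1/\sqrt m)$. The ordinary training loss can underestimate the test loss by order $\sqrt{P/m}$ on such graphs. As in the original analysis, mixing acts on the input of the last convolution.

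## 1 Introduction

*Mixup* (Zhang et al., 2018) trains a model on convex combinations of examples and of their labels. Jeong et al. (2024) adapted it to node classification by also sampling the neighbors of the two mixed nodes. Their main result, Theorem 5.3, bounds the generalization gap of two-layer GCNs whose iGraphMix regularizer is small.

That result leaves two issues open. The first is *explicitness*. The bound equals the unaugmented bound times a factor $Q(\alpha,A,X)$ that is never estimated, so it does not say when or how much iGraphMix helps. The second is *data dependence*. The regularizer sees only the neighborhoods of labeled nodes, and a network can be tame there and wild elsewhere. We will see that this forces an additional term.

We address both issues by isolating the variance created by neighbor sampling, which we call the *edge energy*. Small edge energy on the labeled nodes implies small edge energy on the whole graph once a few nodes are removed. The spectrum of the graph then confines the predictions to a set of low effective dimension.

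This paper makes three contributions. First, we prove an explicit, norm-free bound for every graph and depth (Theorem 5.3). Second, we prove lower bounds in terms of the mixing strength, the number of weights, and the spectrum (Theorem 5.5). Last, we show that on graphs with few large eigenvalues the iGraphMix penalty removes the $\sqrt{P/m}$ term, which is unavoidable without it (Corollary 5.7). This separates an upper bound from a lower bound, whereas the original paper compared two upper bounds.

## 2 Related Works

**Mixup and Dropout** Zhang et al. (2021) bound the Rademacher complexity of classes defined by a quadratic approximation of Mixup, and Jeong et al. (2024) follow that approach. Carratino et al. (2022) compute the exact Mixup risk of linear least squares. Edge energy is a graph version of the dropout regularizer (Wager et al., 2013), and related variances appear in Fang et al. (2023) and Saber & Salehi-Abari (2026). Arora et al. (2021) derive capacity bounds from the dropout regularizer. Wager et al. (2014) show that dropout improves rates for linear classifiers under a Poisson topic model. Our improvement in rate needs no model for the features or labels.

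**Generalization for Node Classification** Esser et al. (2021) and Tang & Liu (2023) give norm-based transductive bounds. Recent bounds use Fourier analysis (Martirosyan et al., 2026) or optimal transport (Park et al., 2026). Chen et al. (2026) prove an oracle inequality for least squares in a regression model with bounded receptive fields. These works do not analyze the iGraphMix regularizer. Truncated eigenvalue sums are familiar from local complexities of kernel classes (Bartlett et al., 2005), and localization has been carried over to transduction (Tolstikhin et al., 2014; Yang, 2026). Here the class is nonlinear, and its quadratic constraint is random and degenerate. Transferring that constraint to the whole graph is the main new step.

## 3 Preliminaries

**Notations** Fix a simple undirected graph on $n$ nodes with adjacency matrix $A$ and degree matrix $D$. Fix features $X\in\mathbb R^{n\times d_0}$ and labels $Y\in\{-1,1\}^n$. Let $N(v)$ be the set of neighbors of $v$, and let $N[v]=N(v)\cup\{v\}$. The labeled set $S$ is uniform among subsets of size $m\le n/2$.

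For $\phi\in\mathbb R^n$, let $\langle\phi\rangle$ and $\langle\phi\rangle_S$ be its averages over all nodes and over $S$, and let $\|\phi\|_n^2=\langle\phi^2\rangle$. Products of vectors are entrywise. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides one.

**Graph Neural Networks** Following Jeong et al., we take $\bar A=A+I$ and the ReLU $\sigma$. On regular graphs this also covers the normalized operator, by rescaling the weights. A $K$-layer GCN $f$ computes
$$H^0=X,\qquad H^k=\sigma(\bar AH^{k-1}W^k)\ \ (k<K),\qquad g=H^{K-1}W^K,\qquad Z=\bar Ag,$$
where $W^k\in\mathbb R^{d_{k-1}\times d_k}$ and $d_K=1$. Let $P$ be the number of weights, and put $p=KP$.

**Theoretical Analysis on GNNs** Let $\psi$ clip to $[-1,1]$, and let $\ell(Z)=\frac12(\psi(Z)-Y)^2\in[0,2]^n$. Clipping keeps the predicted class and provides the boundedness that transductive bounds require. Define
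$$\hat{\mathcal L}(f)=\langle\ell(Z)\rangle_S,\qquad \mathcal L(f)=\langle\ell(Z)\rangle_{S^c},\qquad \operatorname{gap}(f)=\mathcal L(f)-\hat{\mathcal L}(f).$$

*Remark 3.1 (Theorem 5.3 of Jeong et al., 2024).* Let $K=2$, and let $\mathcal R$ be the regularizer of Definition 4.1 below. For $\|W^1\|_\infty\le\omega$ and $\mathcal R(f)\le\omega$, the gap is stated to be at most
$$\frac{2\omega^2\sqrt{2/d_1}\;n}{m(n-m)}\,Q(\alpha,A,X)\,\|\bar A\|_\infty\|\bar AX\|_{2\to\infty}\sqrt{\log n}+O(n,m,\delta).$$
The last term comes from Esser et al. (2021) and has order $\sqrt{\log(e/\delta)/m}$.

## 4 The iGraphMix Objective

**Definition 4.1** (iGraphMix loss and regularizer). Draw $v,v'$ independently and uniformly from $S$. Given $\lambda$, draw independent masks $M_u\sim\mathrm{Bernoulli}(\lambda)$ and $M'_u\sim\mathrm{Bernoulli}(1-\lambda)$. Set
$$\tilde Z=\lambda g_v+(1-\lambda)g_{v'}+\sum_{u\in N(v)}M_ug_u+\sum_{u\in N(v')}M'_ug_u,\qquad \tilde Y=\lambda Y_v+(1-\lambda)Y_{v'}.$$
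The loss is $\hat{\mathcal L}_{\rm mix}(f)=\frac12\mathbb E(\tilde Z-\tilde Y)^2$ with $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. The regularizer is $\mathcal R(f)=\frac12\mathbb E(\tilde Z-Z_v)^2$ with $\lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$.

Jeong et al. assume that no two labeled nodes are adjacent. In that case $\tilde Z$ and $\mathcal R$ are exactly the logit and regularizer of their Appendix B.1. Our results do not need that assumption. The logit mixes the input of the last convolution, and we do not claim that this equals rerunning the hidden layers on a mixed graph.

## 5 Theoretical Analysis

Define the *edge energy* $E$ and the *output variance* $V$ by
$$e_v=\sum_{u\in N(v)}g_u^2,\qquad E(f)=\langle e\rangle_S,\qquad V(f)=\langle Z^2\rangle_S-\langle Z\rangle_S^2 .$$
They can differ greatly. A network that fits balanced labels has $V\approx1$. If it does so by adding $r$ messages of size about $1/r$, then $E\approx1/r$.

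**Lemma 5.1.** *Let $\kappa=\frac{\alpha}{2(2\alpha+1)}$ and $\gamma=\frac{\alpha}{2(\alpha+1)}$. Then $\mathcal R=\kappa(V+E)$, and*
$$J_\alpha(f):=\frac{2\alpha+1}{\alpha+1}\,\hat{\mathcal L}_{\rm mix}(f)=\tfrac12\langle(Z-Y)^2\rangle_S+\gamma\langle Z-Y\rangle_S^2+\gamma E(f).$$

The graph enters our bound in two ways. One is through the singular values $s_1\ge s_2\ge\cdots$ of
$$T=\bar A(D+I)^{-1/2}.$$
They satisfy $\sum_js_j^2=n$, and we set $s_j=0$ for $j>n$. The other is through the effect of removing a few nodes.

**Definition 5.2** (Leakage). For a node set $U$, let $B(U)=\{u:2|N(u)\cap U|\ge|N(u)|\}$. The leakage $\beta(h)$ is the least integer $b\ge1$ with the following property. Whenever $|U|\le hn$, all but at most $3hn$ nodes lie outside $B(U)$ and have at most $b$ neighbors in $B(U)$. If no such $b$ exists, then $\beta(h)=\infty$.

A star shows why such a parameter arises. If its center is unlabeled and $g$ vanishes there, then $E=0$ although $Z=g$ on all leaves.

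**Theorem 5.3** (Generalization gap bound for iGraphMix). *There are absolute constants $C_0,C$ such that the following holds for every graph, all $X,Y$, every architecture, and every $\delta\in(0,1)$. Put $\Lambda=\log(2n/\delta)$, $h=C_0p\Lambda/m$, and $\beta=\beta(h)$. With probability at least $1-\delta$, every GCN $f$ of that architecture satisfies*
$$|\operatorname{gap}(f)|\le C\left(\sqrt{\frac{\Lambda\,(1+\mathcal N(f))}{m}}+\frac{p\Lambda}{m}\right),\qquad 
\mathcal N(f)=\sum_{j=1}^{p}\min\big\{1,\ V(f),\ (s_j^2+\beta)E(f)\big\}.$$
*When $\beta=\infty$, the third entry of the minimum is omitted.*

No norm of the weights or features appears. Using only $V\le\mathcal R/\kappa$ already gives an explicit replacement for Remark 3.1.

**Corollary 5.4.** *On the same event, every $f$ with $\mathcal R(f)\le\omega$ satisfies*
$$|\operatorname{gap}(f)|\lesssim\sqrt{\min\{1,(4+2/\alpha)\omega\}\,\frac{p\Lambda}{m}}+\frac{p\Lambda}{m}+\sqrt{\frac\Lambda m}.$$

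To measure sharpness, fix the graph and the widths $d_0,d_1$, and define
$$\Gamma(\tau,\varepsilon)=\sup_{X,Y}\ \mathbb E_S\,\sup\{\operatorname{gap}(f):\ K=2,\ V(f)\le\tau,\ E(f)\le\varepsilon\}.$$
Replacing $(W^1,W^2)$ by $(tW^1,W^2/t)$ with $t>0$ leaves $g$ unchanged. Hence adding the constraint $\|W^1\|_\infty\le\omega$ does not change $\Gamma$, for any $\omega>0$.

**Theorem 5.5** (Lower bounds). *Let $\tau\in[0,1]$, $\varepsilon\ge0$, and $d_1\ge2$.*

*(a) On every vertex-transitive graph, with $q=\min\{d_0,m\}$,*
$$\Gamma(\tau,\varepsilon)\ge c\sqrt{\frac{\sum_{j\le q}\min\{\tau,s_j^2\varepsilon\}}{m\log(eq)}}.$$

*(b) Suppose the graph is $r$-regular, $\bar A$ is invertible, $4m(r+1)\le n$, and $d_0\ge3$. With $q=\min\{(d_0-2)\lfloor d_1/2\rfloor,m\}$,*
$$\Gamma(\tau,\varepsilon)\ge c\left(\sqrt{\frac{q\min\{\tau,\varepsilon\}}{m}}+\frac qm\right).$$

In (b), $q$ has the order of $\min\{P,m\}$. Taking $\tau=\varepsilon=\min\{1,\omega/(2\kappa)\}$ shows that Corollary 5.4 is sharp on each of these graphs, jointly in $\alpha,\omega,P,m$. Here and below, "sharp" refers to two layers and $P\le m$, and allows logarithmic factors and an additive $\sqrt{\Lambda/m}$.

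The term $q/m$ persists when $\mathcal R=0$, and its proof also applies to the unclipped loss. For any finite $Q(\alpha,A,X)$, however, the bound in Remark 3.1 tends to $O(n,m,\delta)$ as $\omega\to0$. That bound therefore fails for $q=m$ large and $\delta$ a small constant. Long cycles of length not divisible by three give examples in which the labeled nodes are also nonadjacent with probability close to one. The discrepancy arises because the factor called $Q$ in the original proof also depends on $W^1$.

We now turn to graphs on which edge energy improves the rate. For $\rho\ge1$, call a graph *$(k,\mu,\rho)$-clustered* if two conditions hold:

- It is regular of positive degree, or its minimum degree is at least $32\rho^2$.
- Some matrix $L$ of rank at most $k$ satisfies $L_{vu}\le\mu|N[u]|/n$ for all $v,u$, and $\|(\bar A-L)(D+I)^{-1/2}\|_2\le\rho$.

**Lemma 5.6.** *A $(k,\mu,\rho)$-clustered graph has $s_{k+1}\le\rho$, and $\beta(h)\le64\rho^2$ whenever $8\mu h\le1$. A vertex-transitive graph of positive degree is $(k,k,\max\{1,s_{k+1}\})$-clustered for every $k\ge1$.*

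For example, an $r$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt r$ is $(1,1,4)$-clustered: take $L_{vu}=(r+1)/n$. Lemma 5.6 shows that Theorem 5.3 is sharp in two further settings.

- It is sharp on every graph in Theorem 5.5(b) that is clustered with bounded $k,\mu,\rho$.
- For bounded $d_1$, it is sharp on every vertex-transitive graph of degree $r\ge1$, provided $m\ge8C_0p^2\Lambda$ and $n\ge2p(r+1)$. Indeed, $n\le p(r+1)+ns_p^2$ gives $s_p^2\ge\frac12$. Hence $\beta\le128s_p^2$, and $\mathcal N$ has the order of the sum in Theorem 5.5(a).

**Corollary 5.7** (Faster rate with iGraphMix). *Suppose the graph is $(k,\mu,\rho)$-clustered and $m\ge8C_0\mu p\Lambda$.*

*(a) With probability at least $1-\delta$, for all $f$ and all $\alpha>0$,*
$$\mathcal L(f)\le\underbrace{\hat{\mathcal L}(f)+\gamma E(f)}_{\le\,J_\alpha(f)}+C\left(\frac{\rho^2p\Lambda}{\gamma m}+\sqrt{\frac{(k+1)\Lambda}{m}}\right).$$

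*(b) Suppose also that the graph is $r$-regular. Fix a network $f^\circ$ with $\|g^\circ\|_\infty\le1/(r+1)$ and $\langle Z^\circ-Y\rangle=0$. Choose $\alpha$ so that $\gamma=\min\{1/4,\rho\sqrt{rp\Lambda/m}\}$. With probability at least $1-2\delta$, every $\hat f$ with $\hat{\mathcal L}_{\rm mix}(\hat f)\le\hat{\mathcal L}_{\rm mix}(f^\circ)$ satisfies*
$$\mathcal L(\hat f)\le\mathcal L(f^\circ)+C\left(\rho\sqrt{\frac{p\Lambda}{mr}}+\frac{\rho^2p\Lambda}{m}+\sqrt{\frac{(k+1)\Lambda}{m}}\right).$$

In the square-root term of (b) that involves $p$, the sample size is $mr$, the total degree of the labeled nodes.

For an explicit separation, take the incidence graph of a projective plane of prime order $t\in[4m,8m]$. Its degree is $r=t+1$, and its adjacency eigenvalues are $\pm r$ and $\pm\sqrt t$. It satisfies the hypotheses on the graph in Theorem 5.5(b). It is also $(2,2,\sqrt2)$-clustered, with $L$ equal to $2r/n$ across the bipartition and zero elsewhere.

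Let $K=2$ and $P\asymp\sqrt m$ on this graph. For suitable features and labels, $\mathbb E\sup_f(\mathcal L-\hat{\mathcal L})\ge c\,m^{-1/4}$. For all features and labels, $\mathbb E\sup_f(\mathcal L-J_1)\le Cm^{-1/2}\log m$.

All proofs are in Appendix A.

## 6 Conclusion

**Summary** Neighbor sampling in iGraphMix penalizes the edge energy, and the edge energy controls generalization through an explicit spectral sum. The bound holds at every depth and is sharp for two layers in the settings above. It is informative only when $p\Lambda\lesssim m$. For sparse labels and general features, Theorem 5.5(b) shows that the original weight space admits no vanishing uniform bound once $P\gtrsim m$.

**Future Works** Two questions remain. The first is to analyze training in which the hidden layers also run on the mixed graph. The second is to determine the best dependence on the depth and the leakage, which our lower bounds do not address.

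## References

- Arora, Bartlett, Mianjy, Srebro. Dropout: Explicit forms and capacity control. ICML, 2021.
- Bartlett, Bousquet, Mendelson. Local Rademacher complexities. Annals of Statistics, 2005.
- Bartlett, Harvey, Liaw, Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- Carratino, Cissé, Jenatton, Vert. On Mixup regularization. JMLR, 2022.
- Charikar, Chen, Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- Chen, Donnat, Klopp, Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
- Esser, Vankadara, Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. NeurIPS, 2021.
- Fang et al. DropMessage: Unifying random dropping for graph neural networks. AAAI, 2023.
- Jeong et al. iGraphMix: Input graph Mixup method for node classification. ICLR, 2024.
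- Martirosyan et al. Generalization bounds for spectral GNNs via Fourier domain analysis. arXiv:2604.00918, 2026.
- Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- Saber, Salehi-Abari. RADE: Random add-drop edge as a regularizer. arXiv:2606.00757, 2026.
- Tang, Liu. Towards understanding the generalization of graph neural networks. arXiv:2305.08048, 2023.
- Tolstikhin, Blanchard, Kloft. Localized complexities for transductive learning. COLT, 2014.
- Wager, Fithian, Wang, Liang. Altitude training: Strong bounds for single-layer dropout. NeurIPS, 2014.
- Wager, Wang, Liang. Dropout training as adaptive regularization. NeurIPS, 2013.
- Xu, Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.
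- Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- Zhang, Cissé, Dauphin, Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.
- Zhang, Deng, Kawaguchi, Ghorbani, Zou. How does Mixup help with robustness and generalization? ICLR, 2021.

# Appendices

## A Proofs in Theoretical Analysis

### A.1 Proof of Lemma 5.1

Given $v,v',\lambda$, the logit $\tilde Z$ has mean $\lambda Z_v+(1-\lambda)Z_{v'}$ and variance $\lambda(1-\lambda)(e_v+e_{v'})$.

Under $\mathrm{Beta}(\alpha+1,\alpha)$, both $(1-\lambda)^2$ and $\lambda(1-\lambda)$ have mean $\kappa$. Since $\mathbb E(Z_v-Z_{v'})^2=2V$, we get $\mathcal R=\kappa(V+E)$.

Under $\mathrm{Beta}(\alpha,\alpha)$, the mean of $\lambda(1-\lambda)$ is again $\kappa$. Expanding the square gives
$$2\hat{\mathcal L}_{\rm mix}=(1-2\kappa)\langle(Z-Y)^2\rangle_S+2\kappa\langle Z-Y\rangle_S^2+2\kappa E.$$
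Finally, $1-2\kappa=\frac{\alpha+1}{2\alpha+1}$ and $\kappa/(1-2\kappa)=\gamma$. ∎

### A.2 Proof of Theorem 5.3

Write $\operatorname{dev}\phi=\langle\phi\rangle-\langle\phi\rangle_S$. Then $\operatorname{gap}(f)=\frac n{n-m}\operatorname{dev}\ell(Z)$, and the prefactor is at most two. We will choose $C_0\ge1$. The theorem is trivial if $h\ge1$, so assume $h<1$. Then $p\le m\le n/2$ and $h\ge1/n$.

For $\Phi\subset\mathbb R^n$, let $\mathfrak R(\Phi)=\mathbb E\sup_{\phi\in\Phi}\frac1m\sum_{i\le m}\xi_i\phi_{v_i}$, with independent uniform signs $\xi_i$ and nodes $v_i$. It vanishes on singletons. The next lemma is Theorem 2 of Tolstikhin et al. (2014), applied to the centered classes $\pm\Phi$ and followed by symmetrization.

**Lemma A.1** (Concentration). *Let $\Phi\subset[-4,4]^n$ be fixed, with $\|\phi\|_n\le s$ for all $\phi\in\Phi$. With probability at least $1-2e^{-t}$,*
$$\sup_{\phi\in\Phi}|\operatorname{dev}\phi|\lesssim\mathfrak R(\Phi)+s\sqrt{t/m}+t/m .$$

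For a single $\phi\in[0,4]^n$ we have $\|\phi\|_n^2\le4\langle\phi\rangle$, so the conclusion implies
$$\langle\phi\rangle\le2\langle\phi\rangle_S+Ct/m. \tag{1}$$

Let $F(f)$ be $\psi(Z)$ rounded up to the grid $\mathbb G=\{i/n:i\in\mathbb Z,\ |i|\le n\}$.

**Lemma A.2** (Counting). *As $f$ and $t\in\mathbb R$ vary, the pair $(F(f),\{v:e_v>t\})$ takes at most $n^{Cp}$ values.*

*Proof.* We use the layerwise argument of Bartlett et al. (2019). By the Warren-type bound in their Lemma 17, $M$ polynomials of degree at most $d$ in $P+1$ variables have at most $2(2eMd)^{P+1}$ patterns of strict positivity.

Once the activation patterns of earlier layers are fixed, a hidden layer has at most $nP$ preactivations, each a polynomial of degree at most $K$ in the weights. Once all activation patterns are fixed, the pair is determined by the positivity of $e_v-t$ and $Z_v-i/n$. These are at most $3n^2$ polynomials of degree at most $2K$. Since $K,P\le n$, each of the $K$ stages multiplies the count by at most $n^{CP}$. ∎

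Call $f$ *$\varepsilon$-tame* if some set $U$ with $|U|\le hn$ has $\sum_{v\notin U}e_v\le\varepsilon n$. This property does not depend on $S$.

**Lemma A.3** (Decomposition). *If $f$ is $\varepsilon$-tame and $\beta<\infty$, then some $x\in\mathbb R^n$ satisfies*
$$\|x\|_n^2\le2\varepsilon,\qquad\|\psi(Z)-\psi(Tx)\|_n^2\le\beta\varepsilon+16h.$$

*Proof.* Let $B=B(U)$ and $x=(D+I)^{1/2}(g\mathbf 1_{B^c})$. Each $u\notin B$ has $|N(u)|+1\le2|N(u)\setminus U|$. Therefore
$$\|x\|_2^2\le2\sum_u|N(u)\setminus U|\,g_u^2=2\sum_{v\notin U}e_v\le2\varepsilon n.$$

Next, $(Z-Tx)_v=\sum_{u\in N[v]\cap B}g_u$. All but $4hn$ nodes lie outside $U\cup B$ and have at most $\beta$ neighbors in $B$. For these nodes, Cauchy–Schwarz gives $(Z-Tx)_v^2\le\beta e_v$. Each remaining node contributes at most $4$ after clipping. ∎

**Step 1: objects fixed before $S$ is drawn.** A *level* is a power of two in $[n^{-2},4]$. For $0\le k<p$, let $\Pi_k$ project onto the first $k$ left singular vectors of $T$. Let $\Pi'_k$ project onto those with indices $k+1,\dots,p$.

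Let $\mathcal A_k$ be a Euclidean $1$-net of the ball of radius $3n$ in the range of $\Pi_k$, with $|\mathcal A_k|\le(1+6n)^k$. For $a\in\mathcal A_k$ and a level $\varepsilon$, put
$$\Phi_{k,a,\varepsilon}=\{\ell(a+\Pi'_kTx)-\ell(a):\ \|x\|_n^2\le2\varepsilon\}.$$
Each coordinate of $\ell$ is $2$-Lipschitz. A uniformly random row of $\Pi'_kT$ has mean squared norm $\frac1n\sum_{k<j\le p}s_j^2$. Rademacher contraction and Cauchy–Schwarz thus give
$$\mathfrak R(\Phi_{k,a,\varepsilon})^2\le\frac{8\varepsilon}{m}\sum_{k<j\le p}s_j^2,\qquad\sup_{\phi\in\Phi_{k,a,\varepsilon}}\|\phi\|_n^2\le8\varepsilon s_{k+1}^2. \tag{2}$$

Suppose $\beta<\infty$. Consider each level $\varepsilon$ and each vector $F$ that equals $F(f')$ for some $\varepsilon$-tame $f'$. Fix one such $f'$ and its vector $x$ from Lemma A.3.

Since $s_1^2\le n$, we have $\|Tx\|_2\le3n$. For each $k$, choose $a\in\mathcal A_k$ within distance one of $\Pi_kTx$, and let $b=\Pi'_kTx$. Both depend only on $(F,\varepsilon,k)$. The part of $Tx$ beyond the first $p$ singular vectors has squared $\|\cdot\|_n$-norm at most $2\varepsilon s_p^2$. Hence
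$$\|\ell(F)-\ell(a+b)\|_n^2\lesssim\varepsilon(s_p^2+\beta)+h. \tag{3}$$

**Step 2: the good event.** Identify $z\in\mathbb G$ with a constant vector. Apply Lemma A.1 as follows.

1. With $t=C'p\Lambda$, apply it to each indicator of a set $\{e>t'\}$, each $(F-z)^2$, each $\ell(F)-\ell(z)$, and each vector $\ell(F)-\ell(a+b)$ in (3).
2. With $t=C'(k+1)\Lambda$, apply it to each $\ell(a)-\ell(z)$ with $a\in\mathcal A_k$, and to each class $\Phi_{k,a,\varepsilon}$.
3. With $t=C'\Lambda$, apply it to each $\ell(z)$.

These are at most $n^{Cp}$ applications, $n^{C(k+1)}$ applications for each $k$, and $2n+1$ applications, respectively. These counts do not depend on $C_0$. For a large absolute $C'$, all conclusions hold together with probability at least $1-\delta$.

Choose $C_0$ so that the additive term in (1) is at most $h/2$ when $t=C'p\Lambda$. From now on, work on this event and fix any $f$.

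**Step 3: $f$ is $4E(f)$-tame.** Let $t_*$ be the least $t\ge0$ with $|\{e>t\}|\le hn$, and let $U=\{e>t_*\}$. For $0\le t<t_*$ we have $\langle\mathbf 1_{e>t}\rangle>h$, so (1) gives $\langle\mathbf 1_{e>t}\rangle\le4\langle\mathbf 1_{e>t}\rangle_S$. Integrating,
$$\frac1n\sum_{v\notin U}e_v\le\int_0^{t_*}\langle\mathbf 1_{e>t}\rangle\,dt\le4\langle e\rangle_S=4E(f).$$
This step uses no bound on the size of $e_v$.

**Step 4: the variance.** Put
$$F=F(f),\qquad\tau=\min\{1,V(f)\},\qquad\nu_j=(s_j^2+\beta)E(f),\qquad\Delta=\sqrt{\Lambda(1+\mathcal N)/m}+h,$$
with $\nu_j=\infty$ if $\beta=\infty$. Rounding changes each loss by at most $2/n$, so it suffices to show $|\operatorname{dev}\ell(F)|\lesssim\Delta$.

Let $z$ be a grid point nearest to $\langle\psi(Z)\rangle_S$. Clipping does not increase variance, so $\langle(F-z)^2\rangle_S\lesssim\tau+n^{-2}$. By (1),
$$\|\ell(F)-\ell(z)\|_n^2\lesssim\tau+h. \tag{4}$$
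Item 3 gives $|\operatorname{dev}\ell(z)|\lesssim\Delta$. If $\nu_p\ge\tau$, then $\mathcal N=p\tau$, and item 1 with (4) finishes the proof.

**Step 5: the spectrum.** Suppose instead that $\nu_p<\tau$. Then $1\le\beta\le n$ and $E(f)<1$. Let $k<p$ be the number of indices $j\le p$ with $\nu_j\ge\tau$. Since $\nu_j$ is nonincreasing,
$$\mathcal N=k\tau+\sum_{k<j\le p}\nu_j,\qquad p\nu_p\le\mathcal N,\qquad(k+1)\nu_{k+1}\le\mathcal N,\qquad\nu_{k+1}<\tau.$$

Let $\varepsilon$ be the least level that is at least $4E(f)$. Then $\varepsilon\le8E(f)+2n^{-2}$, so $\varepsilon(s_j^2+\beta)\le8\nu_j+4/n$. By Step 3, the vectors $a,b$ are defined for $(F,\varepsilon,k)$. Write
$$\ell(F)=\ell(z)+[\ell(a)-\ell(z)]+[\ell(a+b)-\ell(a)]+[\ell(F)-\ell(a+b)].$$

By (3) and item 1, the last bracket has absolute deviation
$$\lesssim\sqrt{(\nu_p+h)p\Lambda/m}+h\lesssim\Delta.$$
By (2) and item 2, the middle bracket has absolute deviation
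$$\lesssim\sqrt{(\mathcal N+1)/m}+\sqrt{(\nu_{k+1}+h)(k+1)\Lambda/m}+h\lesssim\Delta.$$
By (2)–(4) and the triangle inequality, the first bracket has squared norm $\lesssim\tau+h$. By item 2, its absolute deviation is
$$\lesssim\sqrt{(\tau+h)(k+1)\Lambda/m}+h\lesssim\Delta,$$
because $(k+1)\tau\le\mathcal N+1$. This proves Theorem 5.3.

Corollary 5.4 follows from $\mathcal N\le p\min\{1,\mathcal R/\kappa\}$ and $1/\kappa=4+2/\alpha$. ∎

### A.3 Proof of Theorem 5.5

The following lemma plants a weak signal in the labels and samples a network from the posterior. It uses the Nishimori identity, which says that a posterior sample has the same joint law with the data as the planted parameter. See Zadik (2026) for a Bayesian lower bound on Gaussian suprema. The information step follows Xu & Raginsky (2017).

**Lemma A.4.** *Let $1\le q\le m$ and $\varrho>0$. Let $G\in\mathbb R^{n\times q}$ be random, and put $\Psi=\bar AG$ and $\Omega=\Psi\Psi^\top$. Assume that for all $v,w$,*
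$$\mathbb E\Omega_{vv}=1,\quad\operatorname{Var}\Omega_{vw}\le\frac2q,\quad\frac1{n^2}\sum_{v,w}(\mathbb E\Omega_{vw})^2\le\frac1q,\quad\mathbb E\,\frac1n\sum_u|N(u)|\,\|G_u\|_2^2\le\frac1\varrho.$$
*Assume also that almost every $G$ admits features $X$ for which two-layer GCNs realize $g=G\theta$ for all $\theta\in\mathbb R^q$. Then $\Gamma(\tau,\varepsilon)\ge c\sqrt{q\min\{\tau,\varrho\varepsilon\}/m}$.*

*Proof.* The zero network is feasible and has gap zero, so we may assume $\tau,\varepsilon>0$.

*Fixing $G$.* We have $\mathbb E\Omega_{vv}^2\le3$. By Paley–Zygmund, $\operatorname{tr}\Omega\ge n/2$ with probability at least $1/12$. By Markov's inequality, the bounds
$$\frac1n\sum_v\Omega_{vv}^2\le120,\qquad\frac{\|\Omega\|_F^2}{n^2}\le\frac{120}q,\qquad\frac1n\sum_u|N(u)|\,\|G_u\|_2^2\le\frac{120}\varrho \tag{5}$$
fail with total probability at most $7/120<1/12$. Fix a $G$ with all four properties, together with its features.

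The eigenvalues of $\Omega/n$ above $480/q$ sum to at most $1/4$. Multiply $G$ on the right by the projection that removes the corresponding right singular vectors of $\Psi$. This preserves (5) and realizability. It also gives $\operatorname{tr}\Omega\ge n/4$ and $\|\Psi\|_2^2\le480n/q$.

*Planting.* Let $\theta\sim N(0,I_q)$ be independent of $S$, and let $\chi=\psi(\Psi\theta)$. A uniformly random coordinate of $\Psi\theta$ has second moment at least $1/4$ and fourth moment at most $360$. By Paley–Zygmund, $\mathbb E\langle\chi^2\rangle\ge c_0$ for an absolute $c_0>0$.

For small constants $c_1,c_2\in(0,1)$ chosen below, set
$$t^2=c_1\min\{\tau,\varrho\varepsilon\},\qquad\eta=c_2\sqrt{q/m}.$$
Let $f_\theta$ realize $g=tG\theta$, and let $F=\psi(t\Psi\theta)$ be its clipped output. Since $t\le1$, we have $\chi F\ge t\chi^2$.

Let $\iota$ be the indicator that $V(f_\theta)\le\tau$ and $E(f_\theta)\le\varepsilon$. By (5) and Markov's inequality, $\Pr(\iota=0)\le Cc_1\le c_0/2$.

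Given $\theta$, draw independent labels with $\mathbb E[Y_v\mid\theta]=\eta\chi_v$, independently of $S$. Then draw $\theta'$ from the posterior of $\theta$ given $(S,Y_S)$, and define $F',\iota'$ from $\theta'$. The triples $(S,Y_S,\theta')$ and $(S,Y_S,\theta)$ have the same law. Moreover,
$$\operatorname{gap}(f_{\theta'})=\langle YF'\rangle_S-\langle YF'\rangle_{S^c}+\tfrac12\big(\langle F'^2\rangle_{S^c}-\langle F'^2\rangle_S\big).$$
We multiply by $\iota'$ and bound the three expectations.

*First term.* By equality in law and $\chi^2\le1$,
$$\mathbb E\,\iota'\langle YF'\rangle_S=\eta\,\mathbb E\,\iota\langle\chi F\rangle_S\ge\eta t\,(c_0-\Pr(\iota=0))\ge c_0\eta t/2.$$

*Second term.* Given $(S,\theta)$, the test labels are independent of $\theta'$. Hence $\mathbb E\,\iota'\langle YF'\rangle_{S^c}=\eta\,\mathbb EO$, where $O=\iota'\langle\chi F'\rangle_{S^c}$.

For fixed $(S,\theta')$, $O$ is an odd function of $\theta$ with Lipschitz constant at most $C\|F'\|_n/\sqrt q$. Under the prior, Gaussian concentration bounds its log-moment generating function at $y>0$ by $Cy^2\|F'\|_n^2/q$.

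A sign with mean $a$ has Kullback–Leibler divergence at most $a^2$ from a uniform sign. Thus the mutual information satisfies $I(\theta;S,\theta')\le I(\theta;Y_S\mid S)\le m\eta^2$. Since $\mathbb E\|F'\|_n^2\lesssim t^2$, the Donsker–Varadhan inequality gives
$$\mathbb EO\le\inf_{y>0}\left(\frac{m\eta^2}y+\frac{Cyt^2}q\right)\lesssim c_2t.$$
Choose $c_2$ so that $\eta\,\mathbb EO\le c_0\eta t/8$.

*Third term.* The vector $\theta'$ is independent of $S$. The variance bound for a sample mean shows that this term has second moment at most $\mathbb E\langle F'^4\rangle/m\lesssim t^4/m$. Its mean absolute value is therefore at most $C\sqrt{c_1}\,t/\sqrt m$. Choose $c_1$, after $c_2$, so that this is at most $c_0\eta t/8$.

Altogether, $\mathbb E\,\iota'\operatorname{gap}(f_{\theta'})\ge c_0\eta t/4$. The supremum over feasible networks is at least $\iota'\operatorname{gap}(f_{\theta'})$. Since $Y$ is independent of $S$, some fixed $Y$ attains the bound. ∎

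**Proof of (a).** Let $r$ be the degree, and fix $j\le q$ with $s_j>0$. Let $\Pi$ project onto the eigenspaces of $\bar A$ whose squared eigenvalue is at least $(r+1)s_j^2$. Its rank $R$ is at least $j$. It commutes with every automorphism, so its diagonal is constant and equal to $R/n$.

Let $\Psi$ have $j$ independent centered Gaussian columns with covariance $n\Pi/(Rj)$. Put $G=\bar A^\dagger\Psi$. Then $\mathbb E\Omega=n\Pi/R$ has unit diagonal and squared Frobenius norm $n^2/R$. Also,
$$\operatorname{Var}\Omega_{vw}=\frac{1+(\mathbb E\Omega_{vw})^2}{j}\le\frac2j,\qquad\frac rn\,\mathbb E\|G\|_F^2\le\frac1{s_j^2}.$$
Take $X=\bar A^\dagger G$, padded with zero columns. Two hidden units realize $G\theta=\sigma(G\theta)-\sigma(-G\theta)$.

Lemma A.4 yields $\min\{\tau,s_j^2\varepsilon\}\lesssim m\Gamma^2/j$, which also holds when $s_j=0$. Summing over $j\le q$ proves (a). ∎

**Lemma A.5** (Realization). *Suppose $\bar A$ is invertible and $q\le(d_0-2)\lfloor d_1/2\rfloor$. If $G\in\mathbb R^{n\times q}$ has at most one nonzero entry per row, then some $X$ lets two-layer GCNs realize $g=G\theta$ for all $\theta$.*

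*Proof.* Pad $G$ with zero columns, and split the columns into $\lfloor d_1/2\rfloor$ blocks of size $d_0-2$. Row $u$ is supported in one block $i_u$, where it equals a vector $\xi_u$. Choose $X$ so that $(\bar AX)_u=(1,i_u,\xi_u)$.

Split $\theta$ into blocks $\theta_i$, and set $\theta_0=0$. For large $M$,
$$\sigma\big(M(i_u-i+\tfrac12)+(\theta_i-\theta_{i-1})^\top\xi_u\big)-\sigma\big(M(i_u-i+\tfrac12)\big)=\mathbf 1_{i\le i_u}(\theta_i-\theta_{i-1})^\top\xi_u.$$
The sum over $i$ telescopes to $(G\theta)_u$. ∎

**Proof of (b).** It suffices to bound $\Gamma$ below by each term separately.

*The square-root term.* We use a CountSketch matrix (Charikar et al., 2002). Give each node an independent uniform sign $a_u$ and an independent uniform color $i_u\in\{1,\dots,q\}$. Put $G_{ui}=a_u\mathbf 1_{i_u=i}/\sqrt{r+1}$. Then
$$\Omega_{vw}=\frac1{r+1}\sum_{u\in N[v],\,u'\in N[w]}a_ua_{u'}\mathbf 1_{i_u=i_{u'}}.$$
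Its mean is $|N[v]\cap N[w]|/(r+1)$. These means lie in $[0,1]$, equal one on the diagonal, and have row sums $r+1$. Their mean square is therefore at most $(r+1)/n\le1/q$.

A summand with $u\ne u'$ has variance $1/q$. It is correlated only with itself and the reversed pair, so $\operatorname{Var}\Omega_{vw}\le2/q$. The last moment condition of Lemma A.4 holds with $\varrho=1$, and Lemma A.5 supplies the features. Hence $\Gamma\ge c\sqrt{q\min\{\tau,\varepsilon\}/m}$.

*The linear term.* Let $Y\equiv1$ and $\pi=1/(2m(r+1))$. Independently for each node, assign each of $q$ colors with probability $\pi$, and no color otherwise. Given $S$, set $g_u=-1$ if $u$ has a color that does not occur in $N[S]=\bigcup_{v\in S}N[v]$. Set $g_u=0$ otherwise. Lemma A.5 realizes $g$ with features that depend only on the coloring.

Since $g$ vanishes on $N[S]$, we have $V=E=0$ and training loss $1/2$. A node $v$ has loss $2$ if $g$ is nonzero somewhere on $N[v]$, and loss $1/2$ otherwise.

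Let $w_v=|N[v]\setminus N[S]|$. Node $v$ has loss $2$ if exactly one of these $w_v$ nodes is colored and its color is absent from $N[S]$. This has probability at least
$$w_v\,q\pi\,(1-q\pi)^r(1-\pi)^{m(r+1)}\ge w_vq\pi/4.$$
Also, $\sum_vw_v=(r+1)(n-|N[S]|)\ge3(r+1)n/4$. The expected number of nodes with loss $2$ is thus at least $3nq/(32m)$, and all of them are test nodes. The expected gap is at least $9q/(64m)$, and some fixed coloring attains this bound.

Removing the clipping leaves the training loss unchanged and can only increase the test loss. ∎

### A.4 Proof of Lemma 5.6

The matrix $T$ is within $\rho$ of a matrix of rank at most $k$, so $s_{k+1}\le\rho$.

For the leakage we use the expander mixing argument. Let $|U|\le hn$, $B=B(U)$, and $w=\sum_{u\in B}|N[u]|$. There are no isolated nodes, so each $u\in B$ has at least $|N[u]|/4$ neighbors in $U$. Therefore
$$w/4\le\mathbf 1_U^\top\bar A\mathbf 1_B\le\mu hw+\rho\sqrt{hnw}.$$
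If $8\mu h\le1$, this gives $w\le64\rho^2hn$. Hence at most $hn$ nodes have more than $64\rho^2$ neighbors in $B$.

It remains to check that $|B|\le2hn$. If all degrees are at least $32\rho^2$, this follows from the bound on $w$. If the graph is $r$-regular, it follows from $r|B|/2\le r|U|$.

Now let the graph be vertex-transitive of degree $r\ge1$. Let $\Pi$ project onto the eigenspaces of $\bar A$ whose squared eigenvalue exceeds $(r+1)s_{k+1}^2$, and let $L=\Pi\bar A\Pi$. The rank of $\Pi$ is at most $k$, and its diagonal is constant. Thus $|L_{vu}|\le(r+1)\sqrt{\Pi_{vv}\Pi_{uu}}\le(r+1)k/n$. By construction, $\|\bar A-L\|_2\le\sqrt{r+1}\,s_{k+1}$. ∎

### A.5 Proof of Corollary 5.7

**(a)** Lemma 5.6 gives $\mathcal N(f)\le k+65\rho^2pE(f)$. Insert this in Theorem 5.3 and use
$$C\sqrt{\rho^2p\Lambda E/m}\le\gamma E+\frac{C^2\rho^2p\Lambda}{4\gamma m}.$$
Clipping does not increase the squared loss, so Lemma 5.1 gives $\hat{\mathcal L}+\gamma E\le J_\alpha$.

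**(b)** We have $|Z^\circ|\le1$ and $E(f^\circ)\le1/r$. Apply Lemma A.1 to the two fixed vectors $\ell(Z^\circ)$ and $Z^\circ-Y$. With probability at least $1-\delta$,
$$J_\alpha(\hat f)\le J_\alpha(f^\circ)\le\mathcal L(f^\circ)+\gamma/r+C\sqrt{\Lambda/m}.$$
Combine this with (a). The stated choice of $\gamma$ gives
$$\frac\gamma r+\frac{\rho^2p\Lambda}{\gamma m}\le2\rho\sqrt{\frac{p\Lambda}{mr}}+\frac{4\rho^2p\Lambda}{m},$$
which completes the proof. ∎
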